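# Estimating the Sophistication of Many Agents on a Sparse Network: A Sharp Logarithmic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canen, Schwartz and Song estimate a large network game in which all agents have the same order of sophistication. They leave open whether the proportions of different orders can be recovered when these orders coexist. This paper shows how far that extension can go. Suppose that $n$ actions are observed, degrees are $n^{o(1)}$, and the interaction parameter is $\beta$. Even with Gaussian types and known payoffs, the proportion of agents of order $k\ge t\log n$ has no uniformly consistent estimator if

$$t>\frac1\pi\operatorname{AGM}\Big(1,\frac{2|\beta|}{1+\beta^2}\Big),$$

where AGM is the arithmetic-geometric mean. The constant is sharp. On fully observed tori and sparse Erdős–Rényi graphs, with a covariate that is independent across agents and of the errors, we recover all proportions below the threshold at the optimal polynomial rate, without knowing the payoff parameters. We obtain the corresponding sharp result for triangle-free random regular graphs. With bounded degrees, uniform $\sqrt n$-consistency fails for all but finitely many fixed orders.

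**Key words.** Games on Networks; Belief Projection; Level-$k$ Models; Minimax Lower Bounds

**JEL Classification:** C14, C31, C57

## 1. Introduction

People who face the same strategic problem often reason about it to different depths. The proportions of these depths matter for prediction on a network, because an agent who takes more steps of reasoning responds to more distant shocks.

Canen, Schwartz and Song (2020), henceforth CSS, propose a tractable model of such reasoning. Agents of order zero project their own beliefs onto their neighbors, and agents of order $m$ best respond to order $m-1$. CSS develop $\sqrt n$ inference on payoffs and a procedure for choosing between orders zero and one. All agents in their game have the same order. They explain this restriction by the difficulty of identifying unknown proportions of types from observational data (their Section 2.3.4).

The main contribution of this paper is to determine how much can be learned about these proportions. There are three findings.

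First, no graph with degrees $n^{o(1)}$ permits uniformly consistent estimation of the proportions of orders beyond $t_*\log n$. The constant $t_*$ is explicit and is less than $1/\pi$, however strong the interactions are. The bound holds in a Gaussian model where the econometrician knows the payoffs and sees every sharable type. By contrast, on the graphs of Section 4, a common order can be recovered up to a multiple of $\log n$ that is larger than $t_*$. On tori and Erdős–Rényi graphs, this multiple diverges as $|\beta|\to1$.

Second, the bound is attained. On tori, sparse Erdős–Rényi graphs and triangle-free random regular graphs, the minimax error for order $k\sim t\log n$ is $n^{-\alpha(t)+o(1)}$, where $\alpha$ is the Legendre transform of an elliptic integral. The estimator needs the whole network and an independently distributed covariate, but not the payoff parameters. Belief projection is what allows us to estimate these parameters: it agrees with equilibrium along certain eigenvectors of the network, and there the unknown proportions drop out.

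Third, the logarithmic scale is not special to these examples. With the same data and known payoff parameters, every connected graph of bounded degree reveals the first $c\log n$ proportions at a polynomial rate, for some $c>0$. On no such graph can more than finitely many of them be estimated uniformly at rate $\sqrt n$.

The econometrics of limited reasoning includes Aradillas-Lopez and Tamer (2008), Gillen (2010), An (2017) and Kline (2018). Experimental estimates of types appear in Choi (2006), Kneeland (2015) and Gill and Rosokha (2026). These studies use many plays of small games. For a single large network, Hayes and Levin (2024) and Wang and Jadbabaie (2025) study limits on estimating the peer effect in the equilibrium model. The obstacle here is different, since it persists with bounded degrees and a known peer effect. To our knowledge, no rates or thresholds were previously available for the proportions of orders in a single network game.

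Several of our tools have precedents. Moitra and Saks (2013), Polyanskiy, Suresh and Wu (2017), and De, O'Donnell and Servedio (2017) analyze mixtures through extremal problems for generating functions. Harmonic measure and Blaschke products are classical in the recovery of analytic functions (Fisher and Micchelli, 1980; Trefethen, 2020). Separating variables by a Fourier integral is a standard device for operator integrals (Peller, 2006). The new steps are a bound on the full likelihood of the game on irregular graphs, the location of the sharp threshold, and the separation of payoffs from proportions.

Section 2 introduces the model. Section 3 states the lower bound and constructs the estimator. Section 4 gives graphs on which the two match, and Section 5 concludes. The proofs are in the Supplemental Note.

## 2. Strategic Interactions with Heterogeneous Sophistication

### 2.1. The Game and Best Responses

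Let $G_P$ be a simple undirected payoff graph on a finite set $N$, with neighborhoods $N_P(i)$. Define

$$d_i=\max\{1,|N_P(i)|\},\qquad D=\operatorname{diag}(d_i),\qquad A_{ij}=1\{j\in N_P(i)\}/d_i,$$

and let $\bar d$ be an upper bound on the $d_i$. The matrix $S=D^{1/2}AD^{-1/2}$ is symmetric with eigenvalues in $[-1,1]$. Hence $f(A)=D^{-1/2}f(S)D^{1/2}$ is defined for every function $f$ on that interval.

Player $i$ has a sharable type $\tau_i=\rho X_i+\varepsilon_i$, where $X_i$ is a scalar covariate, and a private type $\eta_i$. Her payoff is

$$y_i\big(\tau_i+\beta(Ay)_i+\eta_i\big)-y_i^2/2.$$

**Assumption 2.1.** The parameters do not vary with the sample size, and $0<|\beta|\le\bar\beta<1$ and $0<|\rho|\le\bar\rho$ for known $\bar\beta,\bar\rho$.

By Theorems 2.1 and 2.2 of CSS, a player of order $m$ chooses $(W^{[m]}\tau)_i+\eta_i$, with the following weights. Let

$$c_{ij}=\frac{|N_P(i)\cap N_P(j)|}{d_i},\qquad \lambda_{ij}=\frac1{1-\beta c_{ij}},\qquad \bar\lambda_i=\sum_jA_{ij}\lambda_{ij}.$$

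Then

$$W^{[0]}_{ii}=\frac1{1-\beta^2\bar\lambda_i/d_i},\qquad W^{[0]}_{ij}=\beta\lambda_{ij}A_{ij}W^{[0]}_{ii}\quad(j\ne i),\qquad W^{[m]}=I+\beta AW^{[m-1]}.$$

We also allow order $\infty$, with the equilibrium weights $W^{[\infty]}=(I-\beta A)^{-1}$. Writing $\Delta=W^{[0]}-W^{[\infty]}$, we have

$$W^{[m]}=W^{[\infty]}+(\beta A)^m\Delta.\tag{2.1}$$

### 2.2. A Population with Many Orders

We keep each order's beliefs as in CSS and let the order vary across players.

**Assumption 2.2.** The unobserved orders $m_i$ are i.i.d. from an unrestricted distribution $p$ on $\{0,1,\dots,\infty\}$, independently of $(X,\varepsilon,\eta)$, and $Y_i=(W^{[m_i]}\tau)_i+\eta_i$.

Both assumptions are maintained throughout. The games of CSS correspond to point masses $p$. Let $p(z)=\sum_{m<\infty}p_mz^m$. By (2.1), the average weight matrix is

$$\overline W(\beta,p)=W^{[\infty]}+p(\beta A)\Delta.\tag{2.2}$$

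Thus mean behavior depends on the generating function only at real points, namely the eigenvalues of $\beta A$.

## 3. Econometric Inference

### 3.1. General Overview

We consider a sequence of graphs, with actions observed on a nonrandom set $N^*\subset N$ of size $n\to\infty$. Write $L=\log n$. For $0<a<1$, define

$$t_*(a)=\frac1\pi\operatorname{AGM}\Big(1,\frac{2a}{1+a^2}\Big),\qquad \Phi_a(s)=t_*(a)\int_0^s\Big(1+\frac{4a^2\sinh^2u}{(1+a^2)^2}\Big)^{-1/2}du,$$

and

$$\alpha_a(t)=\sup_{s\ge0}\{\Phi_a(s)-ts\},\qquad t\ge0.$$

The function $\Phi_a$ is strictly concave and increases to $1/2$ (Lemma A.2). It follows that $\alpha_a(t)$ is continuous in each argument and nonincreasing in $t$. It equals $1/2$ at $t=0$ and is positive exactly when $t<t_*(a)$. The constant $t_*(a)$ increases to $1/\pi$ as $a\to1$.

### 3.2. The Lower Bound

For the lower bound, we give the econometrician more information than CSS do.

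**Assumption 3.1.** All the $X_i,\varepsilon_i,\eta_i$ are independent centered normal variables, with fixed variances $1$, $\sigma_\varepsilon^2\ge0$ and $\sigma^2>0$. The econometrician knows these variances, $\beta$, $\rho$ and $G_P$, and observes $(X_i,\tau_i)_{i\in N}$ and $(Y_i)_{i\in N^*}$.

Define the minimax error in this experiment by

$$R_n(k)=\sup\Big\{\delta\ge0:\ \inf_{\hat p_k}\sup_pP\{|\hat p_k-p_k|\ge\delta\}\ge\tfrac14\Big\},$$

where the infimum is over all estimators. Let $\sigma_\tau^2=\rho^2+\sigma_\varepsilon^2$, and let $\ell$ be the least nonnegative integer such that

$$4\sqrt{\bar d}\,|\beta|^\ell\sigma_\tau\le(1-|\beta|)^2\sigma.\tag{3.1}$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\bar d=n^{o(1)}$. Fix $\kappa\in(0,1]$ such that all eigenvalues of $A$ other than $\pm1$ lie in $[-\kappa,\kappa]$, and let $a=\kappa|\beta|$.*

*(i) For each $t>t_*(a)$ there is $c>0$ such that, for large $n$, $R_n(k)\ge c$ for all integers $k\ge t\log n$.*

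*(ii) If $k/\log n\to t\in[0,\infty)$, then $R_n(k)\ge n^{-\alpha_a(t)-o(1)}$.*

*(iii) If $\bar d$ is constant, then for each fixed $k>\ell$ there is $c>0$ such that, for large $n$,*

$$R_n(k)\ge c\,(\log n)^{k-\ell}/\sqrt n.$$

The choice $\kappa=1$ is valid for every graph. Hence part (i) always applies to $k\ge(\log n)/\pi$. In part (iii), $\ell=0$ when the private types are sufficiently dispersed. Then even the proportion of first-order agents cannot be estimated uniformly at rate $\sqrt n$.

The theorem does not follow from (2.2) alone, because a mixture also affects the higher conditional moments of actions. The proof shows that these moments evaluate the same generating function at *products* of eigenvalues, and then bounds their total contribution to the likelihood.

### 3.3. Moment Conditions and Estimation

For estimation we drop normality and knowledge of $\tau$.

**Assumption 3.2.** (i) $N^*=N$, and the econometrician observes $(G_P,X,Y)$.

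(ii) The $X_i$ are independent with mean zero, variance one and $\mathbf EX_i^4\le C_0$.

(iii) The vector $(\varepsilon,\eta)$ is independent of $X$, and $\mathbf E\varepsilon_i^2+\mathbf E\eta_i^2\le C_0$.

Here $C_0$ is a fixed constant. Write $Z_n=O^*(\delta_n)$ if $P\{|Z_n|>n^\gamma\delta_n\}\to0$ for every $\gamma>0$. This convergence, and all probability statements about estimators below, are uniform over $p$ and over the distributions in Assumption 3.2.

**Assumption 3.3.** There are estimators $\hat\beta\in[-\bar\beta,\bar\beta]$ and $\hat\rho\in[-\bar\rho,\bar\rho]$ with $|\hat\beta-\beta|+|\hat\rho-\rho|=O^*(n^{-1/2})$.

This holds trivially when the payoff parameters are known. Section 4 verifies it for three families of graphs when they are unknown.

Fix $\kappa\in(0,1]$ and partition $[-\kappa,\kappa]$ into $K=\lceil L^{3/2}\rceil$ intervals of equal length, called *cells*. Let $\mathcal F_n$ consist of the indicators of the cells and the monomials $1,x,\dots,x^K$. Write $\Delta(b)$ for $\Delta$ evaluated at $\beta=b$. For $f\in\mathcal F_n$, define

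$$B_f(b)=\Delta(b)'Df(A),\qquad T_f(b,r,q)=\frac1n\Big[X'B_f(b)Y-r\operatorname{tr}\big(B_f(b)\overline W(b,q)\big)\Big].$$

Each $T_f$ has mean zero at $(\beta,\rho,p)$. Let $\hat p$ minimize $\max_{f\in\mathcal F_n}|T_f(\hat\beta,\hat\rho,q)|$ over distributions $q$, to within $1/n$. A measurable choice is obtained by searching over finitely supported $q$ with rational masses.

### 3.4. Asymptotic Theory

Define a positive measure $\nu_n$ on $[-1,1]$ by

$$\int f\,d\nu_n=\frac1n\operatorname{tr}\big(\Delta'Df(A)\Delta\big)=\frac1n\operatorname{tr}\big((D^{1/2}\Delta)'f(S)D^{1/2}\Delta\big).\tag{3.2}$$

**Definition 3.1.** A sequence of measures *fills* $[-\kappa,\kappa]$ if, for some positive sequence $c_n=n^{-o(1)}$, all but $o(K)$ cells have mass at least $c_n$.

**Theorem 3.2.** *Suppose that Assumptions 3.2 and 3.3 hold and $\bar d=n^{o(1)}$. Let $a=\kappa|\beta|$.*

*(i) If $\nu_n$ fills $[-\kappa,\kappa]$, then for each $\gamma>0$, with probability tending to one,*

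$$|\hat p_k-p_k|\le n^{-\alpha_a(k/\log n)+\gamma}\quad\text{for all integers }k\ge0.$$

*(ii) Under the same condition, suppose that $p$ is a point mass at $m\le t\log n$, where $t<1/(2\log(1/a))$ is fixed. If the minimization is restricted to point masses, then $\hat p=p$ with probability tending to one.*

*(iii) If the graphs are connected and $\bar d$ is constant, then no filling condition is needed for the following conclusion. There is $c>0$ such that, with probability tending to one, $|\hat p_k-p_k|\le n^{-c}$ for all $k\le c\log n$.*

Table 1 compares the multiples of $\log n$ in parts (i) and (ii). Strong interactions help greatly in learning a common order, but very little in learning proportions.

**Table 1.** Recoverable Orders as Multiples of $\log n$

| $a$ | 0.3 | 0.5 | 0.9 | $\to1$ |
|---|---|---|---|---|
| Unknown proportions: $t_*(a)$ | 0.241 | 0.286 | 0.317 | $1/\pi$ |
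| Common order: $1/(2\log(1/a))$ | 0.415 | 0.721 | 4.746 | $\infty$ |

## 4. Payoff Graphs That Attain the Bound

We consider three families.

(a) The torus $(\mathbf Z/M\mathbf Z)^q$ with nearest-neighbor edges, $q\ge1$ fixed and $M\to\infty$. Set $\kappa=1$.

(b) The Erdős–Rényi graph with link probability $\lambda/n$, $\lambda>0$ fixed, as in the simulations of CSS. Set $\kappa=1$.

(c) A uniformly drawn triangle-free $d$-regular graph, $d\ge3$ fixed. Set $\kappa=2\sqrt{d-1}/d$.

In (b) and (c), we condition on the graph. The conclusions hold along every sequence chosen from certain sets of graphs whose probabilities tend to one.

**Theorem 4.1.** *In each of (a)–(c), $\bar d=n^{o(1)}$, $\nu_n$ fills $[-\kappa,\kappa]$, and Assumption 3.2 implies Assumption 3.3. Let $N^*=N$ and $a=\kappa|\beta|$. If $k/\log n\to t\in[0,\infty)$, then*

$$R_n(k)=n^{-\alpha_a(t)+o(1)}.$$

*The estimator $\hat p$ attains this exponent under Assumption 3.2 alone, with $\beta$ and $\rho$ unknown. Uniformly consistent estimation of $p_k$ is possible if $t<t_*(a)$ and impossible if $t>t_*(a)$.*

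The role of belief projection is easiest to see on a triangle-free $d$-regular graph. There $W^{[0]}=d(I+\beta A)/(d-\beta^2)$, so that

$$\Delta=\delta_d(A),\qquad \delta_d(x)=\frac{\beta^2(1-dx^2)}{(d-\beta^2)(1-\beta x)}.\tag{4.1}$$

The zeros $x=\pm d^{-1/2}$ do not depend on $\beta$. At these two points of the spectrum, every order responds exactly as in equilibrium. The two responses determine $\beta$ and $\rho$, whatever $p$ is. In case (b), isolated pairs of players serve the same purpose.

This separation fails for a nonstrategic order zero, $W^{[0]}=I$. The mean response to $X$ would then be $\rho\sum_{j\ge0}\beta^jP\{m_i\ge j\}A^j$. On every graph, it is unchanged when $\beta$ is replaced by $b$ of the same sign with $|\beta|<|b|<1$, and $P\{m_i\ge j\}$ is multiplied by $(\beta/b)^j$.

## 5. Conclusion

The model of CSS can be extended to unknown proportions of sophistication, but a sparse network reveals these proportions only up to a logarithmic order. This paper gives the best possible constant and the optimal exponent below it.

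The lower bound treats $p$ as unrestricted, so a parametric family or a known maximal order may avoid it. It also does not cover polynomially large degrees. We have not settled consistency at $t=t_*(a)$, or whether Assumption 3.3 holds on every connected graph of bounded degree.

---

# Supplemental Note

Appendix A collects preliminary results. Appendices B, C and D prove Theorems 3.1, 3.2 and 4.1. For a power series or Fourier series $h$, we write $h_m$ for its coefficients and $\|h\|_1=\sum_m|h_m|$. This norm is submultiplicative. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Positive constants $c,C$ may change between lines and do not depend on $n$ or $p$.

## Appendix A. Preliminary Results

Let $\|B\|_D=\|D^{1/2}BD^{-1/2}\|$. Then $\|B\|\le\sqrt{\bar d}\,\|B\|_D$, and $\|f(A)\|_D$ is the maximum of $|f|$ over the eigenvalues of $A$.

**Lemma A.1.** *We have $\|\Delta\|_D\le2(1-|\beta|)^{-2}$. The absolute row sums of $\Delta$ and of every $W^{[m]}$ are at most $3(1-|\beta|)^{-2}$. In the norm $\|\cdot\|_D$, both $\Delta(b)$ and $\overline W(b,p)$ are bounded and Lipschitz on $|b|\le\bar\beta$, with constants depending only on $\bar\beta$.*

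**Proof:** For neighbors $i,j$, we have $c_{ij}\le1-1/d_i$. Hence

$$\tfrac12\le\lambda_{ij}\le\min\{d_i,(1-|\beta|)^{-1}\},\qquad 1\le W_{ii}^{[0]}\le(1-\beta^2)^{-1}.\tag{A.1}$$

So $W^{[0]}$ is dominated entrywise in absolute value by $(1-\beta^2)^{-1}(I+|\beta|(1-|\beta|)^{-1}A)$. Its $D$-norm and absolute row sums are therefore at most $(1-|\beta|)^{-2}$. Those of $W^{[\infty]}$ are at most $(1-|\beta|)^{-1}$. With (2.1), this proves the first two claims.

By (A.1), the derivative of $W^{[0]}$ in $b$ is dominated entrywise by $C(I+A)$. The functions $(1-bx)^{-1}$ and $p(bx)$ are bounded and Lipschitz in $b$, uniformly in $|x|\le1$ and $p$. This proves the last claim. $\blacksquare$

**Lemma A.2.** *Let $\omega$ be the continuous function on the closed unit disc that equals one on $[-a,a]$, vanishes on the unit circle, and is harmonic elsewhere. There is a finite, positive, symmetric measure $\mu$ on $[-a,a]$ such that*

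$$\omega(z)=\int\log\Big|\frac{1-xz}{z-x}\Big|\,d\mu(x),\qquad \int\frac{1-x^2}{1+x^2}\,d\mu(x)=2t_*(a).\tag{A.2}$$

*Moreover, $\min_{|z|=e^{-s}}\omega(z)=\omega(\mathrm ie^{-s})=2\Phi_a(s)$, and $\Phi_a(s)\to1/2$ as $s\to\infty$.*

**Proof:** With principal roots, $q(z)=z\sqrt{1-a^2/z^2}\sqrt{1-a^2z^2}$ is analytic and nonzero on $\{|z|<1/a\}\setminus[-a,a]$. On the unit circle, $dz/q(z)=\mathrm i\,d\theta/|1-a^2z^2|$ is purely imaginary. Thus $\operatorname{Re}\int_z^1d\zeta/q(\zeta)$ is single valued, harmonic, and zero on the circle.

On either side of $(-a,a)$, $q$ is purely imaginary, and the singularities of $1/q$ at $\pm a$ are integrable. So the same function extends continuously to $[-a,a]$ and is constant there. It is therefore a multiple of $\omega$. Integrating along the imaginary axis gives

$$\omega(\mathrm ir)=C_a\int_r^1\frac{du}{\sqrt{(u^2+a^2)(1+a^2u^2)}},$$

where $C_a$ is determined by $\omega(0)=1$. The substitution $u\mapsto1/u$ shows that the integral over $(0,1)$ is half of that over $(0,\infty)$. Gauss's formula

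$$\int_0^\infty\frac{du}{\sqrt{(u^2+x^2)(u^2+y^2)}}=\frac{\pi}{2\operatorname{AGM}(x,y)}$$

now gives $C_a=4\operatorname{AGM}(1,a^2)/\pi=2(1+a^2)t_*(a)$. Substituting $u=e^{-v}$ yields $\omega(\mathrm ie^{-s})=2\Phi_a(s)$, and hence the limit of $\Phi_a$.

The function $\omega$ is superharmonic in the disc and vanishes on its boundary. By the Riesz decomposition (Ransford, 1995), it is the Green potential of a finite positive measure $\mu$ on $[-a,a]$. This measure is symmetric because $\omega$ is even. This is the first identity in (A.2). The second follows by differentiating $\omega(\mathrm ie^{-s})$ at $s=0$.

Finally, symmetry gives $\omega(z)=\frac12\int\log|(1-x^2z^2)/(z^2-x^2)|\,d\mu(x)$, and

$$1-\Big|\frac{z^2-x^2}{1-x^2z^2}\Big|^2=\frac{(1-|z|^4)(1-x^4)}{|1-x^2z^2|^2}.$$

For fixed $|z|$, the integrand is therefore smallest when $z^2<0$. $\blacksquare$

## Appendix B. The Lower Bound

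We maintain the conditions of Theorem 3.1 and write $\Phi$ and $t_*$ for $\Phi_a$ and $t_*(a)$. By (3.1), $\ell=o(L)$. Define the fixed polynomial

$$V(z)=\prod_{j\ge1:\,|\beta|^j>a}\big(1-z^2/\beta^{2j}\big),$$

which equals one when $\kappa=1$. Every product of one or more eigenvalues of $\beta A$ either lies in $[-a,a]$ or is a zero of $V$.

### B.1. A Bound on the Likelihood

**Lemma B.1.** *Let $g$ be a real power series with $\|g\|_1\le1/2$ that vanishes at $0$ and at the zeros of $V$. Put*

$$h(z)=z^\ell g(z),\qquad J(g)=\int_{-a}^a\big(g(z)^2+z^2g'(z)^2\big)\frac{dz}{|z|}.$$

*There is $c_0>0$, depending only on $a$ and $\beta$, such that $J(g)\le c_0/n$ implies $R_n(k)\ge|h_k|/2$ for every $k$.*

**Proof:** *Step 1: two populations.* For finite $m$, let $p_m^\pm=\max\{\pm h_m,0\}$. Put the remaining mass, which is at least $1/2$, at order $\infty$. Then $p_k^+-p_k^-=h_k$.

Given $(X,\tau)$, the actions are independent. Fix $i$, let $Z_m=((\beta A)^m\Delta\tau)_i/\sigma$, and let $\phi$ be the standard normal density. By (2.1), the conditional densities $f^\pm$ of $(Y_i-(W^{[\infty]}\tau)_i)/\sigma$ satisfy $f^\pm\ge\phi/2$ and

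$$f^+(u)-f^-(u)=\sum_mh_m\big(\phi(u-Z_m)-\phi(u)\big).$$

Bounding Kullback–Leibler divergence by $\chi^2$ divergence, we obtain

$$\operatorname{KL}(f^+,f^-)\le2\sum_{m,m'}h_mh_{m'}\big(e^{Z_mZ_{m'}}-1\big)=2\sum_{j\ge1}\frac1{j!}\Big(\sum_mh_mZ_m^j\Big)^2.\tag{B.1}$$

The series converge absolutely because $(Z_m)$ is bounded for each $\tau$.

*Step 2: a multiplicative representation of $g$.* Let $a'>a$ be the least modulus of a zero of $V$, or $a'=1$ if there is none. Let $g^{(0)}$ and $g^{(1)}$ be the even and odd parts of $g$. For $\epsilon\in\{0,1\}$, the function $u\mapsto g^{(\epsilon)}(e^u)$ has squared Sobolev $H^1$ norm at most $J(g)$ on $(-\infty,\log a]$.

Extend this function linearly to zero at $\log a'$, and by zero thereafter. Its value at $\log a$ is bounded by its $H^1$ norm, so the extension has $H^1$ norm at most $C\sqrt{J(g)}$. By Cauchy–Schwarz and Plancherel, its Fourier transform has $L^1$ norm at most $C\sqrt{J(g)}$.

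Consider the functions $\chi(z)=\operatorname{sgn}(z)^\epsilon|z|^{\mathrm iv}$, indexed by $(\epsilon,v)\in\{0,1\}\times\mathbf R$, with $\chi(0)=0$. They satisfy $|\chi|\le1$ and $\chi(zz')=\chi(z)\chi(z')$. Fourier inversion gives a complex measure $\mathcal M$ on this family, with total variation $\|\mathcal M\|$, such that

$$g(z)=\int\chi(z)\,d\mathcal M(\chi),\qquad \|\mathcal M\|^2\le CJ(g).\tag{B.2}$$

The identity holds on $[-a,a]$. It also holds at the zeros of $V$, where both sides vanish.

*Step 3: all higher moments.* Diagonalizing $\beta A$, write $Z_m=\sum_zz^m\xi_z$, where $z$ runs over the distinct eigenvalues. By (B.2),

$$\sum_mh_mZ_m^j=\sum_{z_1,\dots,z_j}h(z_1\cdots z_j)\,\xi_{z_1}\cdots\xi_{z_j}=\int U_\chi^j\,d\mathcal M(\chi),$$

where

$$U_\chi=\sum_zz^\ell\chi(z)\xi_z=\sigma^{-1}\big((\beta A)^\ell\chi(\beta A)\Delta\tau\big)_i.$$

The real and imaginary parts of $U_\chi$ are jointly normal and centered. Lemma A.1 and (3.1) give

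$$\mathbf E|U_\chi|^2\le\frac{4\bar d\,|\beta|^{2\ell}\sigma_\tau^2}{(1-|\beta|)^4\sigma^2}\le\frac14.$$

Thus $|U_\chi|^2$ is a weighted sum of two $\chi_1^2$ variables, with weights summing to at most $1/4$. By convexity, $\mathbf E|U_\chi|^{2j}\le(2j-1)!!\,4^{-j}\le j!\,2^{-j}$. Minkowski's inequality now yields

$$\mathbf E\Big(\sum_mh_mZ_m^j\Big)^2\le\|\mathcal M\|^2\,j!\,2^{-j}.$$

Take expectations in (B.1) and sum over $i\in N^*$. The divergence between the two laws of the data is at most $2n\|\mathcal M\|^2\le CnJ(g)$. This is at most $1/2$ if $c_0$ is small. By Pinsker's inequality, the total variation distance is then at most $1/2$. Every estimator therefore errs by at least $|h_k|/2$, with probability at least $1/4$, under $p^+$ or $p^-$. $\blacksquare$

### B.2. Functions That Are Small on the Spectrum

**Lemma B.2.** *Fix $\gamma>0$ and let $\Psi=(1+\gamma)\Phi$. There are finite products $\mathcal B_n(z)=\prod_l(z-x_l)/(1-x_lz)$, with $x_l\in[-a,a]$, such that $F=V\mathcal B_n$ has the following properties.*

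*(a) For each fixed $s>0$, both $\max_{|z|=e^{-s}}|F(z)|$ and $|F(\mathrm ie^{-s})|$ equal $n^{-\Psi(s)+o(1)}$.*

*(b) For large $n$, $|F|\le n^{-1/2-\gamma/4}$ on a fixed complex neighborhood of $[-a,a]$.*

*(c) Write $\mathcal B_n(e^{\mathrm i\theta})=e^{\mathrm i\vartheta_n(\theta)}$. Each derivative of $\vartheta_n$ of fixed positive order is $O(L)$. The ratio $\vartheta_n'/L$ converges uniformly to a continuous function whose value at $\pm\pi/2$ is $(1+\gamma)t_*$.*

*(d) $1\le\|F\|_1\le CL$.*

**Proof:** Take the $x_l$ to be quantiles of $\mu$, in such number that the measure with mass $1/L$ at each $x_l$ converges weakly to $(1+\gamma)\mu/2$.

The Green kernel in (A.2), truncated at any finite height, is jointly continuous. Passing to the limit with this truncation and then removing it shows that, whenever $z_n\to z$ in the disc,

$$\limsup_nL^{-1}\log|\mathcal B_n(z_n)|\le-(1+\gamma)\omega(z)/2.$$

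Hence $\max_E|F|\le n^{-(1+\gamma)\min_E\omega/2+o(1)}$ for every compact subset $E$ of the disc. Lemma A.2 gives the upper bound in (a), and continuity of $\omega$ gives (b). At $z=\mathrm ie^{-s}$ the kernel needs no truncation and $|V(z)|\ge1$. This completes (a).

For (c), use

$$\vartheta_n'(\theta)=\sum_l\frac{1-x_l^2}{|e^{\mathrm i\theta}-x_l|^2}$$

and (A.2). The summands are uniformly smooth because $|x_l|\le a<1$.

For (d), Cauchy–Schwarz and Parseval give $\|\mathcal B_n\|_1\le1+C\max|\vartheta_n'|$. Also $\|F\|_1\ge|F(\mathrm i)|\ge1$. $\blacksquare$

If $g$ is analytic in the disc, $g(0)=0$ and $|g|\le C|F|$, then (b) and Cauchy's estimate give $|g'|\le Cn^{-1/2-\gamma/4}$ on $[-a,a]$. Consequently,

$$J(g)=O(n^{-1-\gamma/2}).\tag{B.3}$$

### B.3. Proof of Theorem 3.1

**(i)** Choose $\gamma>0$ with $(1+\gamma)t_*<t-3\gamma$, and put $k'=k-\ell-1$. By Lemma B.2(c), there is a fixed smooth, even, $2\pi$-periodic function $\psi$ with mean one, supported near $\pm\pi/2$, such that $\vartheta_n'\le(t-2\gamma)L$ on its support for large $n$. On the unit circle, define

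$$u(e^{\mathrm i\theta})=e^{\mathrm ik'\theta}\psi(\theta)/F(e^{\mathrm i\theta}).$$

This function is smooth, and its Fourier coefficients are real because $u(\bar z)=\overline{u(z)}$. For $j\ge1$,

$$u_{-j}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\psi(\theta)}{V(e^{\mathrm i\theta})}\,e^{\mathrm i[(k'+j)\theta-\vartheta_n(\theta)]}\,d\theta.$$

On the support of $\psi$, the phase has derivative at least $\gamma L+j$, and its higher derivatives are $O(L)$. Three integrations by parts give $|u_{-j}|\le C(L+j)^{-3}$, uniformly in $k\ge tL$.

Write $u=u^++u^-$ for the parts with nonnegative and negative frequencies. Then $\|u^-\|_1=O(L^{-2})$. So $u^+$ is uniformly bounded on the circle, and hence in the disc. The power series $H=Fu^+$ satisfies

$$\|H-e^{\mathrm ik'\theta}\psi\|_1=\|Fu^-\|_1=O(1/L).$$

Thus $H_{k'}\to1$ and $\|H\|_1\to\|\psi\|_1$.

Take $g(z)=zH(z)/(2\|H\|_1)$. It vanishes at $0$ and at the zeros of $V$, and it satisfies (B.3). Lemma B.1 gives

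$$R_n(k)\ge\frac{|H_{k'}|}{4\|H\|_1}\longrightarrow\frac1{4\|\psi\|_1}>0,$$

uniformly in $k\ge tL$.

**(ii)** For $t>t_*$, use (i). For $t=0$, compare distributions on $\{k,\infty\}$ with $p_k=1/2$ and $p_k=1/2+1/(4\sqrt n)$. Even if the orders of the sampled players are observed, the divergence is at most $1/4$. Hence $R_n(k)\ge1/(8\sqrt n)$.

Now let $0<t\le t_*$ and $0<\gamma<t/3$. Choose $s>0$ with $\Psi'(s)=t-2\gamma$. For fixed $0<s'<s<s''$, Lemma B.2(a) and Cauchy's estimate give

$$\sum_{m\ge(t-\gamma)L}|F_m|e^{-ms}\le n^{-\Psi(s')-(t-\gamma)(s-s')+o(1)},$$

$$\sum_{m\le(t-3\gamma)L}|F_m|e^{-ms}\le n^{-\Psi(s'')+(t-3\gamma)(s''-s)+o(1)}.$$

When $s'$ and $s''$ are close to $s$, both limiting exponents are strictly below $-\Psi(s)$. But $|F(\mathrm ie^{-s})|=n^{-\Psi(s)+o(1)}$. So one of the $O(L)$ integers $m$ between $(t-3\gamma)L$ and $(t-\gamma)L$ satisfies

$$|F_m|\ge n^{-\Psi(s)+(t-3\gamma)s-o(1)}\ge n^{-\alpha_a(t-3\gamma)-\gamma/2-o(1)},$$

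where we used $\Phi\le1/2$.

For large $n$, $k-m-\ell\ge1$. Apply Lemma B.1 and (B.3) to $g(z)=z^{k-m-\ell}F(z)/(2\|F\|_1)$. By Lemma B.2(d), $R_n(k)\ge c|F_m|/L$. Letting $\gamma\downarrow0$ proves the claim.

**(iii)** Put $j=k-\ell\ge1$, and let $M$ be the largest odd integer at most $L/(4(j+2))$. Define the polynomial $Q$ by

$$Q(\sin\theta)=\frac{\sin M\theta}{M\sin\theta}.$$

Up to sign, $MzQ(z)$ is the Chebyshev polynomial of degree $M$. Thus $Q(0)=1$ and $\|Q\|_1\le3^M$. On $[-a,a]$,

$$|Q(z)|\le\min\{1,|Mz|^{-1}\},\qquad |zQ'(z)|\le1+(1-a^2)^{-1/2}.$$

For a small constant $c_1>0$, take $g(z)=c_1n^{-1/2}(Mz)^jQ(z)^{j+2}V(z)$. On $[-a,a]$,

$$|g(z)|+|zg'(z)|\le Cc_1n^{-1/2}\min\{|Mz|,|Mz|^{-1}\}.$$

Hence $J(g)\le Cc_1^2/n\le c_0/n$. Also $\|g\|_1\le CL^jn^{-1/2+(\log3)/4}\to0$. Since $h_k=c_1M^j/\sqrt n$, Lemma B.1 completes the proof. $\blacksquare$

## Appendix C. Estimation of the Proportions

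### C.1. Auxiliary Results

**Lemma C.1.** *Under Assumption 3.2, $\mathbf E\|Y\|^2\le Cn$. For each nonrandom matrix $B$,*

$$\mathbf E[X'BY]=\rho\operatorname{tr}\big(B\overline W(\beta,p)\big),\qquad \operatorname{Var}(X'BY)\le Cn\|B\|^2.$$

**Proof:** Let the $i$-th row of $W$ be that of $W^{[m_i]}$, so that $Y=\rho WX+W\varepsilon+\eta$. The rows of $W$ are independent and have bounded absolute sums. Hence $\|W\|_F^2\le Cn$ and $\mathbf E\|W\varepsilon+\eta\|^2\le Cn$, which gives the first claim. The deviation of $X'BY$ from the asserted mean is

$$X'B(W\varepsilon+\eta)+\rho\big(X'BWX-\operatorname{tr}(BW)\big)+\rho\operatorname{tr}\big((W-\overline W)B\big).$$

Each term has mean zero. The first has second moment $\mathbf E\|B(W\varepsilon+\eta)\|^2$. Given $W$, the second has variance at most $C\|BW\|_F^2$. The third is a sum of $n$ independent terms bounded by $C\|B\|$. All three second moments are thus at most $Cn\|B\|^2$. $\blacksquare$

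**Lemma C.2.** *Suppose that a sequence of finite positive measures $\tilde\nu_n$ fills $[-\kappa,\kappa]$, and fix $C<\infty$. There is a sequence $r_n=n^{o(1)}$ such that every real power series with $|f_m|\le C\bar\beta^m$ satisfies*

$$\max_{[-\kappa,\kappa]}|f|\le r_n\Big(\frac1n+\max_{\text{cells }I}\Big|\int_If\,d\tilde\nu_n\Big|\Big).$$

**Proof:** Truncate $f$ to a polynomial $q$ of degree at most $M=O(L)$, with $|f-q|\le1/n$ on $[-1,1]$. Put $y=1/n+c_n^{-1}\max_I|\int_If\,d\tilde\nu_n|$. By the mean value theorem for integrals, the closure of each cell of mass at least $c_n$ contains a point where $|q|\le y$.

If $q$ is constant, we are done. Otherwise $|q|=y$ has at most $2M$ solutions, so all but $4M$ of these cells lie entirely in $\{|q|\le y\}$. Since $M=o(K)$, the set $\{|q|>y\}$ occupies at most a fraction $v_n\to0$ of $[-\kappa,\kappa]$, where $v_n$ does not depend on $f$.

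Remez's inequality (Borwein and Erdélyi, 1995, Theorem 5.1.1) bounds $\max|q|/y$ in this situation by the Chebyshev polynomial of degree $M$ at $(1+v_n)/(1-v_n)$. That value is at most

$$\Big(\frac{1+\sqrt{v_n}}{1-\sqrt{v_n}}\Big)^M=n^{o(1)}.\qquad\blacksquare$$

### C.2. Proof of Theorem 3.2

By Lemma A.1, $\|B_f(b)\|\le n^{o(1)}$ uniformly in $f$ and $b$. Lemma C.1, Chebyshev's inequality and a union bound give $\max_f|T_f(\beta,\rho,p)|=O^*(n^{-1/2})$. Lemma A.1 also gives

$$\sup_{f,q}|T_f(\hat\beta,\hat\rho,q)-T_f(\beta,\rho,q)|\le n^{o(1)}\Big(1+\frac{\|X\|\|Y\|}n\Big)\big(|\hat\beta-\beta|+|\hat\rho-\rho|\big),$$

which is $O^*(n^{-1/2})$. By the definition of $\hat p$, it follows that $\max_f|T_f(\beta,\rho,\hat p)|=O^*(n^{-1/2})$.

Put $h(z)=\hat p(z)-p(z)$, so that $\|h\|_1\le2$. Subtracting the two sets of moments and using (2.2) and (3.2), we obtain

$$\max_{f\in\mathcal F_n}\Big|\int f(x)h(\beta x)\,d\nu_n(x)\Big|=O^*(n^{-1/2}).\tag{C.1}$$

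**(i)** Lemma C.2 gives

$$\max_{[-a,a]}|h|=O^*(n^{-1/2}).\tag{C.2}$$

We may take $\gamma<1$. With probability tending to one, $|h|\le2\delta$ on $[-a,a]$, where $\delta=n^{-(1-\gamma)/2}$. Since $|h|\le2$ on the disc, the maximum principle for $\log|h|$ gives $|h(z)|\le2\delta^{\omega(z)}$. By Lemma A.2 and Cauchy's estimate, for all $k$ and $s\ge0$,

$$|h_k|\le2\delta^{2\Phi_a(s)}e^{ks}\le2n^{-\Phi_a(s)+sk/L+\gamma/2}.$$

Optimizing over $s$ proves (i).

**(ii)** Equation (C.2) remains valid because the true $p$ is feasible. If $\hat p\ne p$, then $|h(a)|\ge(1-a)a^m\ge(1-a)n^{-t\log(1/a)}$. By (C.2), this event has vanishing probability.

**(iii)** Expand one factor of $h(\beta x)^2$ as a power series and use the monomials in (C.1). The total mass of $\nu_n$ is bounded, so

$$\int h(\beta x)^2\,d\nu_n(x)\le O^*(n^{-1/2})+C|\beta|^K.$$

Let $E=\{x\in[-1,1]:|h(\beta x)|\le n^{-1/8}\}$. By Markov's inequality, $\nu_n(E^c)\le n^{-1/8}$ with probability tending to one. We work on this event.

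Let $M=\lfloor c_1L\rfloor$ for a small $c_1>0$. By connectedness and bounded degree, every player $i$ has a player $j$ at distance exactly $M+2$. For a real monic polynomial $q$ of degree $M$,

$$\big(q(A)(I-\beta A)\Delta\big)_{ij}=\big(q(A)[(I-\beta A)W^{[0]}-I]\big)_{ij}=-\beta\big(A^{M+1}W^{[0]}\big)_{ij}.$$

All nonzero terms in the last matrix entry have the same sign. By (A.1), a shortest path alone shows that the displayed quantity has absolute value at least $\beta^2/(2\bar d^{M+2})$. Summing squares over $i$ and using $(1-\beta x)^2\le4$ gives

$$\int q^2\,d\nu_n\ge c\,\bar d^{-2M}.$$

If the zeros of $q$ lie in $[-1,1]$, then $E^c$ contributes at most $4^Mn^{-1/8}$ to this integral. For small $c_1$, every such $q$ therefore satisfies $\max_E|q|\ge c\,\bar d^{-M}$.

In particular, the compact set $E$ has at least $M+1$ points. Choose $x_0,\dots,x_M\in E$ to maximize the product of their mutual distances. By maximality, for each $j$,

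$$\prod_{l\ne j}|x_j-x_l|=\max_{x\in E}\prod_{l\ne j}|x-x_l|\ge c\,\bar d^{-M}.$$

Let $P$ be the polynomial of degree at most $M$ that interpolates $h$ at the points $\beta x_j$. For small $c_1$ and large $n$, Lagrange's formula gives

$$\max_{|z|\le1}|P(z)|\le C(M+1)n^{-1/8}(2\bar d/|\beta|)^M\le n^{-1/16}.$$

The function $h-P$ is bounded by $3$ on the disc and has $M+1$ zeros in $[-|\beta|,|\beta|]$. Dividing by their Blaschke factors gives, on $|z|=1/2$,

$$|h(z)-P(z)|\le3\Big(\frac{1+2|\beta|}{2+|\beta|}\Big)^{M+1}.$$

Thus $|h_k|\le2^kn^{-c_2}$ for some $c_2>0$ and all $k$, which proves (iii). $\blacksquare$

## Appendix D. Proof of Theorem 4.1

### D.1. Regular Graphs

Let $\nu_n^0$ be the empirical distribution of the eigenvalues of $A$. We first show that it fills $[-\kappa,\kappa]$.

In case (a), the graph is triangle-free and regular of degree $d=2q$ once $M\ge4$. Its eigenvalues are $q^{-1}\sum_{l=1}^q\cos(2\pi j_l/M)$. If a cell has midpoint $\cos\theta$, it contains every eigenvalue whose $q$ angles are all within $1/(2K)$ of $\theta$. Its mass is therefore at least $cK^{-q}$.

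In case (c), we use two published results on uniformly drawn $d$-regular graphs with fixed $d\ge3$.

- The probability of having no triangle converges to a positive limit (Bollobás, 1980).
- For some $c>0$, with probability tending to one, each eigenvalue of $A$ other than the largest lies within $n^{-c}$ of the corresponding quantile of the rescaled Kesten–McKay law (Huang and Yau, 2024). This law is supported on $[-\kappa,\kappa]$ and has a continuous positive density in the interior.

By the first result, the second remains true conditional on having no triangle. Cells in any fixed compact subinterval of $(-\kappa,\kappa)$ then eventually have mass at least $K^{-2}$. So $\nu_n^0$ fills $[-\kappa,\kappa]$.

In both cases, (4.1) shows that $\nu_n$ has density $d\,\delta_d^2$ with respect to $\nu_n^0$. Discard the $o(K)$ cells within $1/L$ of $\pm d^{-1/2}$. On the others $|\delta_d|\ge c/L$, so $\nu_n$ also fills $[-\kappa,\kappa]$.

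To estimate the payoffs, define

$$f(x)=\rho\Big[\frac1{1-\beta x}+p(\beta x)\delta_d(x)\Big].$$

Its Taylor coefficients are bounded by $C\bar\beta^m$ over the whole parameter space. By Lemma C.1,

$$\max_{\text{cells }I}\Big|\frac1nX'1_I(A)Y-\int_If\,d\nu_n^0\Big|=O^*(n^{-1/2}).$$

Minimize the left side, to within $1/n$, over $|\beta|\le\bar\beta$, $|\rho|\le\bar\rho$ and $p$. Let $\hat f$ be the fitted function. Lemma C.2 gives $\max_{[-\kappa,\kappa]}|\hat f-f|=O^*(n^{-1/2})$.

Put $x_0=d^{-1/2}\le\kappa$. By (4.1), $f(\pm x_0)=\rho/(1\mp\beta x_0)$, and hence

$$\beta=\frac{f(x_0)-f(-x_0)}{x_0\,(f(x_0)+f(-x_0))},\qquad \rho=(1-\beta x_0)f(x_0).$$

These formulas are Lipschitz near the true values because $\rho\ne0$. With probability tending to one, the fitted parameters satisfy them with $\hat f$ in place of $f$. This verifies Assumption 3.3.

### D.2. Erdős–Rényi Graphs

By a binomial tail bound, the maximum degree is at most $L$ with probability tending to one. Let $Q=\lfloor L^{0.9}\rfloor$. For $1\le q\le Q$, let $n_q$ count the components that are paths with $q$ edges. Then

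$$\mathbf En_q\ge\tfrac12(n-q)^{q+1}(\lambda/n)^q(1-\lambda/n)^{(q+1)n}\ge ne^{-Cq}.$$

Changing one edge changes $n_q$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}(n_q)\le2\lambda n$. By Chebyshev's inequality and a union bound, $n_q\ge ne^{-Cq}/2$ for all $q\le Q$, with probability tending to one. Fix a sequence of graphs with these properties.

*Payoffs.* On an isolated pair, $W^{[m]}=(I+\beta A)/(1-\beta^2)$ for every $m$. Let $\Pi$ be the coordinate projection onto these pairs. Since $n_1\ge cn$, Lemma C.1 gives

$$\frac{X'\Pi Y}{2n_1}=\frac\rho{1-\beta^2}+O^*(n^{-1/2}),\qquad \frac{X'\Pi AY}{2n_1}=\frac{\rho\beta}{1-\beta^2}+O^*(n^{-1/2}).$$

Solving for $(\beta,\rho)$ and truncating to the parameter bounds verifies Assumption 3.3.

*Filling.* Consider a path component with vertices $0,\dots,q$, where $q\ge6$. For $0\le j\le q$, the vector $v_l=\cos(\pi jl/q)$ is an eigenvector of $A$ with eigenvalue $x=\cos(\pi j/q)$. Also $v'DA=xv'D$ and $v'Dv\le2q$.

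For $l=2,4$, vertex $l$ and its neighbors have degree two. The calculation in (4.1) therefore gives $(v'D\Delta)_l=2\delta_2(x)v_l$. Since $v_4=2v_2^2-1$, we have $v_2^2+v_4^2\ge7/16$. By (3.2), the component contributes at least

$$\frac{\|v'D\Delta\|^2}{n\,v'Dv}\ge\frac{\delta_2(x)^2}{2qn}$$

to $\nu_n(\{x\})$. Summing over components gives

$$\nu_n(\{x\})\ge\frac{e^{-CQ}}{4Q}\,\delta_2(x)^2=n^{-o(1)}\delta_2(x)^2.\tag{D.1}$$

It remains to show that most cells contain such an eigenvalue. By Dirichlet's approximation theorem, each $y\in[0,1]$ satisfies $|y-j/q|\le1/(qQ)$ for some $1\le q\le Q$ and $0\le j\le q$. The points $y$ for which this holds with $q\le L^{0.8}$ have total length at most $4L^{0.8}/Q=o(1)$. Their image under $y\mapsto\cos\pi y$ also has length $o(1)$.

Hence, for all but $o(K)$ cells, the middle third contains a point outside this image. That point is within $\pi/(L^{0.8}Q)=o(1/K)$ of some $\cos(\pi j/q)$ with $L^{0.8}<q\le Q$. So the cell contains this eigenvalue. Discarding the cells within $1/L$ of $\pm2^{-1/2}$ and using (D.1), we conclude that $\nu_n$ fills $[-1,1]$.

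### D.3. Matching the Bounds

Theorem 3.2(i) now gives the upper bound in all three cases. It applies to the experiment of Assumption 3.1, whose distributions satisfy Assumption 3.2 for a suitable $C_0$.

In cases (a) and (b), Theorem 3.1 with $\kappa=1$ gives the matching lower bound and the impossibility for $t>t_*(a)$. In case (c), apply Theorem 3.1 with any fixed $\kappa'\in(\kappa,1)$, which bounds the nontrivial eigenvalues for large $n$. Then let $\kappa'\downarrow\kappa$ and use the continuity of $t_*(a)$ and $\alpha_a(t)$ in $a$. $\blacksquare$
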